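# Operator splitting schemes in finite dimension: a summable ergodic primal-dual gap by a unified analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue (arXiv:2302.09500) proved an ergodic $\mathcal O(1/k)$ rate for the generalized Bregman distance and the primal-dual gap of a large family of splitting schemes, including ADMM and PDHG. We show that, with parabolic averaging weights, the gaps of the same schemes form a *summable* sequence. The iterations are unchanged, no regularity is assumed, and the metrics may be degenerate. The result is optimal: every nonincreasing summable sequence is a lower bound on some scalar problem, whatever weights are used. The proof rests on a finite-length theorem for the ergodic means of nonexpansive sequences in $\mathbb R^d$.

## 1 Introduction

We study splitting schemes for the problem
$$\min_{\mathbf x\in\mathbb R^N}\ f(\mathbf x)+g(\mathbf A\mathbf x), \tag{1}$$
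where $\mathbf A\in\mathbb R^{M\times N}$ and $f,g$ are proper, lower semi-continuous (l.s.c.) and convex. Xue [1] wrote Lagrangian, primal-dual and mixed schemes as instances of one generalized proximal point algorithm (PPA), with proximal outputs $\tilde{\mathbf c}^i$ and a metric $\mathcal S$. The central estimate of that paper is
$$\Pi\Big(\frac1k\sum_{i=0}^{k-1}\tilde{\mathbf c}^i,\ \mathbf c\Big)\le\frac1{2k}\|\mathbf c^0-\mathbf c\|_{\mathcal S}^2, \tag{2}$$
where $\Pi$ is the difference of Lagrangian values recalled in Sect. 2.2. When $\mathbf c$ is a saddle point, (2) bounds a generalized Bregman distance [1, Theorems 2, 4, 5]. Its supremum over a bounded set bounds the primal-dual gap [1, Corollaries 2–4].

Ergodic $\mathcal O(1/k)$ bounds appear earlier in [2, 3, 4]. They have been unified [5] and extended to increasing weights [6] and larger step sizes [7], always with the same order. For the last iterate, rates of $o(1/\sqrt k)$ are proved in [4, 8]. The order $1/k$ is optimal when the dimension may grow with $k$ [9], but this does not decide what happens on a fixed problem.

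Faster asymptotic rates have been obtained by changing the iteration. Inertial methods give residuals of order $o(1/k)$ [10, 11], and the method of [11] has an $o(1/k^2)$ rate for the gap at a saddle point. The non-stationary method of Tran-Dinh and Zhu [12] satisfies $\liminf_k k\sqrt{\log k}\,(F(\mathbf x^k)-F^\star)=0$, where $F$ is the objective of (1).

This leaves two questions about the schemes of [1].

1. *Can a fixed averaging rule make the gap decay faster than (2) on every problem?*
2. *Exactly how slowly can the gap decay on a fixed problem?*

Our contributions are as follows.

- For weights proportional to $(i+1)(k-i)$, the primal-dual gaps are summable (Theorem 2 and Corollary 1). In particular they are $o(1/k)$, and $\liminf_k k\log k\cdot\mathrm{gap}_k=0$. The same holds for the objective and feasibility errors of Corollary 2. Thus the unmodified schemes gain a factor $\log k$ where [12] gains $\sqrt{\log k}$.
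- A nonincreasing sequence is a lower bound for the gap on some problem if and only if it is summable (Theorem 3). No other averaging rule, even an adaptive one, does better. Summability fails in infinite dimension (Remark 4).
- The second-order Cesàro means of any bounded nonexpansive sequence in $\mathbb R^d$ have finite length (Theorem 1). This is the main tool.

Theorem 1 builds on the length estimate of Manselli and Pucci [13] for steepest descent curves and on its extensions to self-contracted curves [14, 15]. Siegel and Wojtowytsch [16] used finite length to separate the rates of convex gradient flows in finite and infinite dimension. Those results do not apply directly here, because splitting iterates can rotate and need not be self-contracted.

## 2 Preliminaries

### 2.1 Notations and definitions

The symmetric positive semi-definite matrices are denoted by $\mathbb S_+$, and $\|\mathbf c\|_{\mathcal S}^2=\langle\mathbf c|\mathcal S\mathbf c\rangle$. The symbol $C_d$ stands for a constant that depends only on $d$ and may change from line to line.

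For a sequence $(\mathbf z_t)_{t\ge0}$ in $\mathbb R^d$ and an integer *lag* $q\ge0$, put
$$\delta_q(t)=\|\mathbf z_{t+q}-\mathbf z_t\|.$$
The sequence is *nonexpansive* if every $\delta_q$ is nonincreasing in $t$. Orbits of nonexpansive maps have this property. It implies $\delta_{nq}(t)\le n\delta_q(t)$ for all $n\in\mathbb N$.

### 2.2 Known facts on the proximal point algorithm

Let $\mathcal A=\partial\varphi+\mathcal K$ on a Euclidean space, where $\varphi$ is proper, l.s.c. and convex, and $\mathcal K$ is skew-symmetric. The generalized PPA is
$$\mathbf 0\in\mathcal A\tilde{\mathbf c}^k+\mathcal Q(\tilde{\mathbf c}^k-\mathbf c^k),\qquad \mathbf c^{k+1}=\mathbf c^k+\mathcal M(\tilde{\mathbf c}^k-\mathbf c^k), \tag{3}$$
with $\mathcal M$ invertible. For $\mathbf c'\in\operatorname{dom}\varphi$ define
$$\Pi(\mathbf c,\mathbf c')=\varphi(\mathbf c)-\varphi(\mathbf c')+\langle\mathcal K\mathbf c'|\mathbf c\rangle .$$
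The primal-dual gap restricted to a set $B$ is $\Psi_B(\mathbf c)=\sup_{\mathbf c'\in B\cap\operatorname{dom}\varphi}\Pi(\mathbf c,\mathbf c')$. If $\mathbf c^\star\in\operatorname{zer}\mathcal A$, then $-\mathcal K\mathbf c^\star\in\partial\varphi(\mathbf c^\star)$. Hence $\Pi(\mathbf c,\mathbf c^\star)\ge0$ is a generalized Bregman distance of $\varphi$.

The three families of [1] have this form.

- The Lagrangian schemes use $\mathbf c=(\mathbf x,\mathbf a,\mathbf p)$, $\varphi=f(\mathbf x)+g(\mathbf a)$ and $\mathcal L=\varphi+\langle\mathbf p|\mathbf A\mathbf x-\mathbf a\rangle$. Then $\Pi(\mathbf c,\mathbf c')=\mathcal L(\mathbf x,\mathbf a,\mathbf p')-\mathcal L(\mathbf x',\mathbf a',\mathbf p)$.
- The primal-dual schemes use $\mathbf c=(\mathbf x,\mathbf p)$, $\varphi=f(\mathbf x)+g^*(\mathbf p)$ and $\mathcal L=f(\mathbf x)+\langle\mathbf p|\mathbf A\mathbf x\rangle-g^*(\mathbf p)$. Then $\Pi(\mathbf c,\mathbf c')=\mathcal L(\mathbf x,\mathbf p')-\mathcal L(\mathbf x',\mathbf p)$.
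- The mixed schemes combine these two constructions.

**Assumption A.** The sequences $(\mathbf c^k)$ and $(\tilde{\mathbf c}^k)$ satisfy (3), there is a point $\mathbf c^\star\in\operatorname{zer}\mathcal A$, and
$$\mathcal S:=\mathcal Q\mathcal M^{-1}\in\mathbb S_+,\qquad \mathcal G:=\mathcal Q+\mathcal Q^\top-\mathcal M^\top\mathcal Q\in\mathbb S_+ .$$

These are the conditions of [1, Lemma 1], with definiteness relaxed to semi-definiteness. They include the standard ADMM and the case $\mathcal G=0$, in which the iterates need not converge.

Put $d=\operatorname{rank}\mathcal S$ and $R=\|\mathbf c^0-\mathbf c^\star\|_{\mathcal S}$. Following the degeneracy reduction of [17], factor $\mathcal S=\mathcal D^\top\mathcal D$, where $\mathcal D$ has $d$ rows. The next lemma is standard [1, 3]; we give the proof to cover the semi-definite case.

**Lemma 1.** *Under Assumption A:*

(i) *$\Pi(\tilde{\mathbf c}^t,\mathbf c)\le\frac12\|\mathbf c^t-\mathbf c\|^2_{\mathcal S}-\frac12\|\mathbf c^{t+1}-\mathbf c\|^2_{\mathcal S}$ for all $\mathbf c\in\operatorname{dom}\varphi$;*

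(ii) *the sequence $\mathbf z_t=\mathcal D(\mathbf c^t-\mathbf c^\star)\in\mathbb R^d$ is nonexpansive, and $\|\mathbf z_{t+1}\|\le\|\mathbf z_t\|\le R$.*

*Proof.* Since $\mathcal S\mathcal M=\mathcal Q$, all vectors $\mathbf e,\mathbf u$ satisfy
$$\|\mathbf e\|_{\mathcal S}^2-\|\mathbf e-\mathcal M\mathbf u\|_{\mathcal S}^2=2\langle\mathcal Q\mathbf u|\mathbf e-\mathbf u\rangle+\|\mathbf u\|^2_{\mathcal G}. \tag{4}$$
Let $\mathbf u^t=\mathbf c^t-\tilde{\mathbf c}^t$, so that $\mathcal Q\mathbf u^t\in\mathcal A\tilde{\mathbf c}^t$.

(i) Convexity and skew-symmetry give $\Pi(\tilde{\mathbf c}^t,\mathbf c)\le\langle\mathcal Q\mathbf u^t|\tilde{\mathbf c}^t-\mathbf c\rangle$. Apply (4) with $\mathbf e=\mathbf c^t-\mathbf c$ and $\mathbf u=\mathbf u^t$.

(ii) Apply (4) with $\mathbf e=\mathbf c^s-\mathbf c^t$ and $\mathbf u=\mathbf u^s-\mathbf u^t$. The right side is nonnegative by monotonicity of $\mathcal A$. The bound on the norms is (i) with $\mathbf c=\mathbf c^\star$. ∎

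### 2.3 A variant of the Manselli–Pucci estimate

The proof below is the mean-width argument of [13, 14], in the relaxed form used in [15]. We add an induction so that the hypothesis is needed for single steps only.

**Lemma 2.** *For every $d\ge1$ there are $\eta,\Lambda>0$ with the following property. Let $\mathbf y_0,\dots,\mathbf y_n\in\mathbb R^d$ and $\ell_j=\|\mathbf y_{j+1}-\mathbf y_j\|$. If*
$$\|\mathbf y_{j+1}-\mathbf y_i\|\le\|\mathbf y_j-\mathbf y_i\|+\eta\ell_j\qquad(0\le j<i\le n), \tag{5}$$
*then $\sum_j\ell_j\le\Lambda\|\mathbf y_n-\mathbf y_0\|$.*

*Proof.* Let $\mu=1/(2d+2)$. Let $\omega$ be the normalized measure of the set of unit vectors within distance $\sqrt\mu/2$ of a given unit vector. Put $\Lambda=12/(\omega\sqrt\mu)$ and $\eta=\mu/\Lambda$.

We use induction on $n$; the case $n\le1$ is clear. For $j<i<i'\le n$, sum (5) over the steps $j,\dots,i-1$ with target $\mathbf y_{i'}$. The induction hypothesis for $\mathbf y_j,\dots,\mathbf y_i$ gives
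$$\|\mathbf y_i-\mathbf y_{i'}\|\le\|\mathbf y_j-\mathbf y_{i'}\|+\mu\|\mathbf y_i-\mathbf y_j\|. \tag{6}$$
Taking $j=0$ and $i'=n$ shows that $\|\mathbf y_i-\mathbf y_n\|\le2\|\mathbf y_0-\mathbf y_n\|$ for all $i$.

Fix $j$ with $\ell_j>0$, and put $\mathbf x_i=\mathbf y_i-\mathbf y_j$ for $i>j$. By (6) with $i=j+1$, all these vectors have norm at least $\ell_j/3$. Squaring (6) shows that the unit vectors $\mathbf x_i/\|\mathbf x_i\|$ have pairwise inner products at least $-\mu$. By Carathéodory's theorem, every point of their convex hull therefore has squared norm at least $1/(d+1)-\mu=\mu$.

The direction $\boldsymbol\xi_j$ of the point of least norm in this hull satisfies $\langle\boldsymbol\xi_j|\mathbf x_i\rangle\ge\sqrt\mu\|\mathbf x_i\|$ for all $i>j$. For unit vectors $\boldsymbol\xi$ put $h_j(\boldsymbol\xi)=\min_{i\ge j}\langle\boldsymbol\xi|\mathbf y_i\rangle$. Then $h_{j+1}\ge h_j$ everywhere, and $h_{j+1}-h_j\ge\sqrt\mu\,\ell_j/6$ where $\|\boldsymbol\xi-\boldsymbol\xi_j\|\le\sqrt\mu/2$. Also $h_n-h_0\le2\|\mathbf y_n-\mathbf y_0\|$. Integrating over the sphere and summing over $j$ proves the claim. ∎

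## 3 Ergodic means of nonexpansive sequences

In this section $(\mathbf z_t)$ is a nonexpansive sequence in $\mathbb R^d$ of diameter $D<\infty$.

### 3.1 The least mean speed

A rotating sequence can move quickly forever, but then it almost returns to earlier positions. We measure both effects by the least mean speed
$$u(k)=\min_{1\le p\le k}\frac{\delta_p(k)}p ,$$
which is nonincreasing in $k$.

**Proposition 1.** $\sum_{k\ge1}u(k)\le C_dD$.

The proof first extracts a subsequence of bounded length, which controls how much any $\delta_q$ can decrease. If $ku(k)$ has the same size at many time scales, some displacement of that size must shrink, and this uses up length. A near-orthogonality argument then limits how often the same piece of length is used for different sizes.

*Proof.* Call the powers of $4$ *scales*, and put $\varepsilon_k=ku(k)\le D$. Fix a scale $K$. Since $u$ is nonincreasing, it suffices to bound $\sum\varepsilon_k$ over the scales $k\le K$ by $C_dD$. Only these scales are considered below.

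**Step 1: regular scales.** Call a scale $k\ge4$ *regular* if $\varepsilon_k>\varepsilon_{k/4}/2$. The other scales $k\ge4$ contribute at most half of the total, so
$$\sum_k\varepsilon_k\le2D+2\sum_{k\text{ regular}}\varepsilon_k. \tag{7}$$
For each regular $k$, choose a multiple $p_k\in[k/2,k]$ of a lag attaining $u(k/4)$. Then
$$\delta_{p_k}(t)\le ku(k/4)\le8\varepsilon_k\qquad(t\ge k/4). \tag{8}$$
If $k'<k$ are regular, then $p_k-p_{k'}\in[k/4,k]$. The definition of $u(k)$ gives
$$\delta_{p_k-p_{k'}}(t)\ge\varepsilon_k/4\qquad(t\le k). \tag{9}$$
The *class* of a regular scale $k$ is the number $\varepsilon\in2^{\mathbb Z}$ with $\varepsilon\le\varepsilon_k<2\varepsilon$.

**Step 2: a subsequence of bounded length.** Start from $t_0=0$ and examine the regular scales in increasing order. Suppose that $t_j$ is the latest time defined when $k$ is examined. If $\delta_{p_k}(t_j)\ge8\varepsilon_k/\eta$, *accept* $k$ and put $P_j=p_k$ and $t_{j+1}=t_j+P_j$. Otherwise do nothing. At the end, add one step with lag $4K$.

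This produces times $t_0<\dots<t_n$ with $t_n>K$. When $k$ is examined we have $t_j\le k/3$. Consequently $t_{j+1}\le2P_j$ for every step, including the last. Put
$$\ell_j=\delta_{P_j}(t_j),\qquad s_j=\ell_0+\dots+\ell_{j-1}.$$

For every step but the last, (8) gives $\delta_{P_j}(t_{j+1})\le\eta\ell_j$. Hence, for $i>j$,
$$\|\mathbf z_{t_{j+1}}-\mathbf z_{t_i}\|\le\|\mathbf z_{t_j+P_j}-\mathbf z_{t_i+P_j}\|+\delta_{P_j}(t_i)\le\|\mathbf z_{t_j}-\mathbf z_{t_i}\|+\eta\ell_j .$$
For the last step, (5) is trivial. Lemma 2 therefore yields
$$s_n\le\Lambda D. \tag{10}$$

By the triangle inequality, every lag $q$ satisfies
$$\delta_q(t)-\delta_q(t+P_j)\le\delta_{P_j}(t)+\delta_{P_j}(t+q)\le2\ell_j\qquad(t\ge t_j). \tag{11}$$
Summing over steps and using monotonicity, we get
$$\delta_q(a)-\delta_q(b)\le2(s_i-s_j)\qquad(t_j\le a\le b\le t_i). \tag{12}$$

We also need the following fact, in which $N_0$ depends only on $d$:
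$$[t_j,t_{j+1})\ \text{ contains at most }N_0\text{ regular scales of any one class.} \tag{13}$$
An accepted scale $k$ produces a time in $[k/2,4k/3]$. So, with at most two exceptions, the regular scales in $[t_j,t_{j+1})$ were examined at $t_j$ and not accepted. For those of class $\varepsilon$, the points $\mathbf z_{t_j+p_k}$ lie within $16\varepsilon/\eta$ of $\mathbf z_{t_j}$. By (9), applied at $t=t_j+p_{k'}\le k$, they are $\varepsilon/4$-separated. A volume comparison proves (13).

**Step 3: many scales of one class force a displacement to shrink.** Choose $N_1=N_1(d)$ so that any $N_1$ points in a ball of radius $16$ include two at distance at most $1/8$. Divide the regular scales of each class into *blocks* of $N_1$ consecutive members, leaving fewer than $N_1$ over. The leftover scales of all classes contribute at most $4N_1D$ to $\sum_{k\text{ regular}}\varepsilon_k$. By (7) and (10), it remains to prove
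$$\sum_{\text{blocks}}\varepsilon\le C_ds_n, \tag{14}$$
where $\varepsilon$ is the class of the block.

Consider a block of class $\varepsilon$ with largest scale $b$. By (8), the points $\mathbf z_{b/4+p_k}$, for $k$ in the block, lie within $16\varepsilon$ of $\mathbf z_{b/4}$. Two of them, with scales $k'<a\le b$, are within $\varepsilon/8$ of each other. The lag $q=p_a-p_{k'}\le a$ then satisfies
$$\varepsilon/4\le\delta_q(a)\le32\varepsilon,\qquad\delta_q(b)\le\varepsilon/8. \tag{15}$$
The first inequality is (9). The second follows from $\delta_q(a)\le\delta_q(a/4+p_{k'})\le\delta_{p_a}(a/4)+\delta_{p_{k'}}(a/4)$. The third uses $b/4+p_{k'}\le b$. Different blocks of one class have disjoint intervals $[a,b]$.

We now double the lag until the sequence bends. The numbers $\phi_m=2^{-m}\delta_{2^mq}(a)$ tend to $0$, while $\phi_0\ge\varepsilon/4$. Since $\sum_{m\ge0}2^{-m/2}<4$, there is a least $m\ge0$ such that
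$$\phi_m-\phi_{m+1}\ge2^{-m/2}\varepsilon/64,$$
and this $m$ satisfies $\phi_m\ge3\varepsilon/16$. Call $m$ the *type* of the block, and put $r=2^mq$ and $\kappa=2^{m/2}\varepsilon/32$. Then
$$2\delta_r(a)-\delta_{2r}(a)\ge\kappa,\qquad\delta_r(a)\le2^{10+m/2}\kappa. \tag{16}$$

Define $j,j'$ by $a\in[t_j,t_{j+1})$ and $b\in[t_{j'},t_{j'+1})$. By (12) and (15),
$$2(s_{j'+1}-s_j)\ge\delta_r(a)-\delta_r(b)\ge2^m\varepsilon/16\ge2\kappa .$$
Say that the block *uses* step $J$ if $J\ge j$ and $s_J-s_j<\kappa/16$. The steps it uses satisfy $J\le j'$ and have total length at least $\kappa/16$. Thus
$$\sum_{J\text{ used}}\min\{\ell_J,\kappa\}\ge\kappa/16. \tag{17}$$
If a block uses $J$, then $[a,b]$ meets $[t_J,t_{J+1})$. By (13) and disjointness, at most $N_0+1$ blocks of one class use a given step.

**Step 4: few sizes use the same step.** Fix a type $m$ and a step $J$ with $\ell_J>0$, and put $H=2^{26}4^md$. We claim that there are no $d+1$ blocks of type $m$ that use $J$ and satisfy
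$$\kappa_1\ge H\ell_J,\qquad\kappa_{i+1}\ge H\kappa_i\quad(1\le i\le d).$$
Suppose that there are, and let $r_i$ be their lags. Put $t=t_{J+1}$ and
$$\mathbf e_i=(\mathbf z_{t+2r_i}-\mathbf z_t)-2(\mathbf z_{t+r_i}-\mathbf z_t).$$
The $i$-th block has $a<t$ and $s_{J+1}-s_j\le\kappa_i/8$. So (12) and (16) give
$$\|\mathbf e_i\|\ge2\delta_{r_i}(t)-\delta_{2r_i}(t)\ge\kappa_i/2. \tag{18}$$

Let $i<i'$, $r=r_i$ and $r'\in\{r_{i'},2r_{i'}\}$. Put $\mathbf v=\mathbf z_{t+r}-\mathbf z_t$ and $\mathbf y=\mathbf z_{t+r'}-\mathbf z_t$. Define $\mathbf v',\mathbf y'$ in the same way with $t+r$ in place of $t$. By (16),
$$\|\mathbf v'\|\le\|\mathbf v\|\le X:=2^{10+m/2}\kappa_i,\qquad\|\mathbf y\|\le Y:=2^{11+m/2}\kappa_{i'} .$$
Moreover $X\le Y$, $\mathbf e_i=\mathbf v'-\mathbf v$, and $\|\mathbf y'-\mathbf y\|\le\delta_r(t)+\delta_r(t+r')\le2X$.

We have $r\le2^mt_{J+1}\le2^{m+1}P_J$. By (11), each of $\|\mathbf v\|$, $\|\mathbf y\|$ and $\|\mathbf v-\mathbf y\|$ exceeds its primed version by an amount between $0$ and $2^{m+2}\ell_J$. Polarization gives $|\langle\mathbf v|\mathbf y\rangle-\langle\mathbf v'|\mathbf y'\rangle|\le2^{m+4}\ell_JY$. Therefore
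$$|\langle\mathbf e_i|\mathbf y\rangle|\le2^{m+4}\ell_JY+2X^2\le2^{22}4^m\kappa_i\kappa_{i'}/H .$$
Combining the two choices of $r'$ and using (18), we obtain
$$|\langle\mathbf e_i|\mathbf e_{i'}\rangle|\le\frac3{4d}\|\mathbf e_i\|\,\|\mathbf e_{i'}\| .$$
The Gram matrix of the $d+1$ unit vectors $\mathbf e_i/\|\mathbf e_i\|$ is then strictly diagonally dominant, hence invertible. This is impossible in $\mathbb R^d$, which proves the claim.

**Step 5: summation.** For fixed $m$, the value of $\kappa$ determines the class, and its possible values form a geometric progression of ratio $2$. Consider the blocks of type $m$ that use $J$. By Step 4, they have at most $(d+1)(1+\log_2H)$ distinct values $\kappa\ge\ell_J$. Their distinct values $\kappa<\ell_J$ sum to at most $2\ell_J$. Each value occurs at most $N_0+1$ times. Hence
$$\sum_{\text{blocks of type }m\text{ using }J}\min\{\ell_J,\kappa\}\le C_d(m+1)\ell_J ,$$
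which is also true when $\ell_J=0$. Summing over $J$ and using (17) gives $\sum_{\text{type }m}\kappa\le C_d(m+1)s_n$. Since $\varepsilon=32\cdot2^{-m/2}\kappa$ and $\sum_m(m+1)2^{-m/2}<\infty$, we obtain (14). ∎

**Remark 1.** Nonexpansive dynamics are isometric on their limit sets [18]. Step 4 uses a quantitative form of this idea: by (11), an almost-return makes the time shift almost isometric.

### 3.2 Finite length of the ergodic means

Let $\mathbf Z_t=\sum_{s<t}\mathbf z_s$, with $\mathbf Z_0=\mathbf 0$. The second-order Cesàro means are
$$\mathbf m_k=\frac2{k(k+1)}\sum_{t=1}^k\mathbf Z_t=\frac2{k(k+1)}\sum_{s=0}^{k-1}(k-s)\mathbf z_s .$$
A direct calculation gives
$$\mathbf m_k-\mathbf m_{k+1}=\frac2{k(k+1)(k+2)}\Big(2\sum_{t=1}^k\mathbf Z_t-k\mathbf Z_0-k\mathbf Z_{k+1}\Big). \tag{19}$$

**Theorem 1 (Finite length).** *Every nonexpansive sequence in $\mathbb R^d$ of diameter $D<\infty$ satisfies*
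$$\sum_{k\ge1}\|\mathbf m_{k+1}-\mathbf m_k\|\le C_dD\qquad\text{and}\qquad k\|\mathbf m_{k+1}-\mathbf m_k\|\to0 .$$

*Proof.* Let $V(k)$ be the distance, in the maximum norm on $\{0,\dots,k+1\}$, from $t\mapsto\mathbf Z_t$ to the affine functions of $t$. The bracket in (19) vanishes on affine functions, so $\|\mathbf m_{k+1}-\mathbf m_k\|\le8V(k)/k^2$. It suffices to prove
$$\sum_{k\ge1}V(k)/k^2\le C_dD. \tag{20}$$
Indeed, $V$ is nondecreasing, so (20) also gives $V(k)/k\le\sum_{i\ge k}V(i)/i^2\to0$.

We first bound the second differences. Put
$$\sigma_i=\sup\big\{\|\mathbf Z_{t+2h}-2\mathbf Z_{t+h}+\mathbf Z_t\|:\ 0\le h\le2^i\le t\big\}.$$
Then $\sigma_0\le D$. For $i\ge1$, let $p$ attain $u(2^{i-1})$, and write $h=np+r$ with $0\le r<p$. If $E$ denotes the shift in $t$, then
$$(E^h-1)^2-(E^r-1)^2=(E^h-E^r)\big[(E^h-1)+(E^r-1)\big].$$
Applied to $\mathbf Z$ at $t$, the right side is a sum of $h+r$ vectors $\mathbf z_{s+h}-\mathbf z_{s+r}$ with $s\ge t$. Each has norm at most $np\,u(2^{i-1})$. Thus $\sigma_i\le\sigma_{i-1}+2\cdot4^iu(2^{i-1})$. By Proposition 1 and the monotonicity of $u$,
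$$\sum_{i\ge0}2^{-i}\sigma_i\le2D+4\sum_{i\ge1}2^iu(2^{i-1})\le C_dD. \tag{21}$$

Let $\mathbf F_i$ be the affine function that agrees with $\mathbf Z$ at $2^i$ and $3\cdot2^i$. We have $\|\mathbf Z_t-\mathbf F_i(t)\|\le\sigma_i$ at the integers between these points. To see this, let the error attain its maximum $e$ at $t$, and let $h$ be the distance from $t$ to the nearer endpoint. The second difference at $t-h,t,t+h$ gives $2e\le\sigma_i+e$.

It follows that $\|\mathbf F_i-\mathbf F_{i+1}\|\le\sigma_i+\sigma_{i+1}$ on $[2\cdot2^i,3\cdot2^i]$. By linear extrapolation, this difference is at most $5(\sigma_i+\sigma_{i+1})$ on $[0,3\cdot2^i]$.

The intervals $[2^i,3\cdot2^i]$ with $i\le n$ cover $[1,3\cdot2^n]$, and $\|\mathbf Z_0-\mathbf F_0(0)\|\le D+\sigma_0$. Comparing $\mathbf Z$ with $\mathbf F_n$ therefore gives
$$V(k)\le D+11\sum_{i=0}^n\sigma_i\qquad(2^n\le k<2^{n+1}).$$
Together with (21), this proves (20). ∎

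**Remark 2.** Baillon's ergodic theorem [19] gives convergence of the ordinary Cesàro means of a bounded nonexpansive orbit. Those means can have infinite length, as $z_t=(-1)^t$ shows.

## 4 Application to operator splitting

### 4.1 The generalized Bregman distance and ergodic primal-dual gap

We replace the uniform average in (2) by
$$\widehat{\mathbf c}^k=\sum_{i=0}^{k-1}w_{k,i}\tilde{\mathbf c}^i,\qquad w_{k,i}=\frac{6(i+1)(k-i)}{k(k+1)(k+2)}. \tag{22}$$
The weights sum to $1$ and do not depend on the problem. The average is computed from two running sums, both started at zero:
$$\mathbf s^k=\mathbf s^{k-1}+k\tilde{\mathbf c}^{k-1},\qquad\mathbf t^k=\mathbf t^{k-1}+\mathbf s^k,\qquad\widehat{\mathbf c}^k=\frac{6\,\mathbf t^k}{k(k+1)(k+2)} .$$
Weights that vanish at both ends are a known device for averaging quasi-periodic motion [20].

**Theorem 2 (Summable ergodic bound).** *Under Assumption A, there are numbers $\alpha_k,\beta_k\ge0$ such that*
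$$\Pi(\widehat{\mathbf c}^k,\mathbf c)\le\alpha_k+\beta_k\|\mathbf c-\mathbf c^\star\|_{\mathcal S}\qquad\text{for all }k\ge1\text{ and }\mathbf c\in\operatorname{dom}\varphi, \tag{23}$$
*with the following properties.*

(i) [Dimension-free rate] *$\alpha_k\le3R^2/(4k)$ and $\beta_k\le3R/k$.*

(ii) [Summability] *$\sum_k\alpha_k\le\frac32R^2$ and $\sum_k\beta_k\le C_dR$, where $d=\operatorname{rank}\mathcal S$.*

(iii) [Asymptotic rate] *$k\alpha_k\to0$ and $k\beta_k\to0$.*

*Proof.* Take $\mathbf z_t$ from Lemma 1, and put $\Delta_i=\frac12(\|\mathbf z_i\|^2-\|\mathbf z_{i+1}\|^2)\ge0$. Then $\sum_i\Delta_i\le R^2/2$. Lemma 1(i) reads
$$\Pi(\tilde{\mathbf c}^i,\mathbf c)\le\Delta_i-\langle\mathbf z_i-\mathbf z_{i+1}|\mathcal D(\mathbf c-\mathbf c^\star)\rangle .$$
Since $\Pi$ is convex in its first argument, (23) holds with
$$\alpha_k=\sum_{i<k}w_{k,i}\Delta_i,\qquad\beta_k=\Big\|\sum_{i<k}w_{k,i}(\mathbf z_i-\mathbf z_{i+1})\Big\| .$$

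(i) The weights are unimodal in $i$ and at most $3/(2k)$. This gives the bound on $\alpha_k$. Summation by parts and $\|\mathbf z_i\|\le R$ give the bound on $\beta_k$.

(ii) For each $i$,
$$\sum_{k>i}w_{k,i}=6(i+1)\sum_{j>i}\sum_{k\ge j}\frac1{k(k+1)(k+2)}=3 ,$$
so $\sum_k\alpha_k\le3R^2/2$. Next, $\mathbf z_i-\mathbf z_{i+1}=-(\mathbf Z_{i+2}-2\mathbf Z_{i+1}+\mathbf Z_i)$. Summing by parts twice gives
$$\sum_{i<k}(i+1)(k-i)(\mathbf z_i-\mathbf z_{i+1})=2\sum_{t=1}^k\mathbf Z_t-k\mathbf Z_0-k\mathbf Z_{k+1}.$$
By (19), $\beta_k=3\|\mathbf m_{k+1}-\mathbf m_k\|$. Now apply Theorem 1 with $D\le2R$.

(iii) For $\beta_k$, this is part of Theorem 1. For $\alpha_k$, use dominated convergence: $kw_{k,i}\le3/2$, and $kw_{k,i}\to0$ for each fixed $i$. ∎

**Remark 3.** The estimates on $\alpha_k$ are elementary, and they suffice for the Bregman distance at one fixed saddle point. The new ingredient is the summability of $\beta_k$. It makes the bound uniform over all test points, including those that are not saddle points, as the gap and the feasibility error require.

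**Corollary 1 (Primal-dual gap).** *Under Assumption A, let $B$ contain $\mathbf c^\star$, and suppose that $\rho=\sup_{\mathbf c\in B}\|\mathbf c-\mathbf c^\star\|_{\mathcal S}$ is finite. Put $\psi_k=\Psi_B(\widehat{\mathbf c}^k)$. Then $0\le\Pi(\widehat{\mathbf c}^k,\mathbf c^\star)\le\psi_k=o(1/k)$, and*
$$\sum_{k\ge1}\psi_k\le\tfrac32R^2+C_d\,\rho R,\qquad\min_{1\le k\le K}k\psi_k\le\frac{\frac32R^2+C_d\,\rho R}{\log(K+1)} .$$
*For every $\tau>0$, the indices with $\psi_k>\tau/(k\log k)$ have logarithmic density zero.*

*Proof.* Take the supremum in (23). The bound on the minimum follows from $\sum_{k\le K}1/k\ge\log(K+1)$. If $I$ is the set of indices in the last statement, then $\sum_{k\in I}1/(k\log k)<\infty$. Kronecker's lemma gives $\sum_{k\in I,\,k\le K}1/k=o(\log K)$. ∎

**Corollary 2 (Objective and feasibility).** *Let Assumption A hold, and let $F^\star$ be the optimal value of (1). The following sequences are summable and $o(1/k)$.*

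(i) [Lagrangian schemes] *$\|\mathbf A\widehat{\mathbf x}^k-\widehat{\mathbf a}^k\|$ and $|f(\widehat{\mathbf x}^k)+g(\widehat{\mathbf a}^k)-F^\star|$.*

(ii) [Primal-dual schemes] *$f(\widehat{\mathbf x}^k)+g(\mathbf A\widehat{\mathbf x}^k)-F^\star$, provided that $g$ is Lipschitz continuous on $\mathbb R^M$.*

*Proof.* (i) Put $\mathbf r=\mathbf A\widehat{\mathbf x}^k-\widehat{\mathbf a}^k$, and choose a unit vector $\mathbf e$ with $\langle\mathbf e|\mathbf r\rangle=\|\mathbf r\|$. For $\mathbf c=(\mathbf x^\star,\mathbf a^\star,\mathbf p^\star+\mathbf e)$ we have
$$\Pi(\widehat{\mathbf c}^k,\mathbf c)=\Pi(\widehat{\mathbf c}^k,\mathbf c^\star)+\|\mathbf r\|,\qquad f(\widehat{\mathbf x}^k)+g(\widehat{\mathbf a}^k)-F^\star=\Pi(\widehat{\mathbf c}^k,\mathbf c^\star)-\langle\mathbf p^\star|\mathbf r\rangle .$$
Both claims follow from Corollary 1.

(ii) Take $\mathbf c=(\mathbf x^\star,\mathbf p)$ with $\mathbf p\in\partial g(\mathbf A\widehat{\mathbf x}^k)$. These points lie in a bounded set. Since $\mathcal L(\mathbf x^\star,\widehat{\mathbf p}^k)\le F^\star$, the objective error is at most $\Pi(\widehat{\mathbf c}^k,\mathbf c)$. Apply Corollary 1. ∎

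### 4.2 Sharpness

**Theorem 3 (The possible rates).** *For a nonincreasing sequence $\gamma_k\ge0$, $k\ge1$, the following are equivalent.*

(i) *$\sum_k\gamma_k<\infty$.*

(ii) *There are an instance of Assumption A and a bounded set $B\ni\mathbf c^\star$ such that $\Psi_B(\widehat{\mathbf c}^k)\ge\gamma_k$ for all $k$.*

(iii) *There is a run of the proximal ADMM on a problem (1) with $N=M=1$ and positive definite $\mathcal S,\mathcal G$, together with a saddle point $\mathbf c^\star$, such that*
$$\Pi(\mathbf c,\mathbf c^\star)\ge\gamma_k\qquad\text{for all }k\ge1\text{ and all }\mathbf c\in\operatorname{conv}\{\tilde{\mathbf c}^0,\dots,\tilde{\mathbf c}^{k-1}\}.$$

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Corollary 1. Assume (i), and for $k\ge0$ put
$$a^k=\sum_{n\ge1}(\gamma_n-\gamma_{n+1})\max\{2-k/n,\,0\},\qquad p^k=\sum_{i>k}a^i .$$
The sequence $(a^k)$ is convex and nonincreasing. It satisfies $a^k\ge\gamma_k$ for $k\ge1$, and $p^0\le2\sum_n\gamma_n$.

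Hence $\xi^k=p^k+a^{k-1}-a^k$, $k\ge1$, is nonnegative and nonincreasing. The pairs $(a^k,\xi^k)$, together with $(0,0)$ and $(0,-1)$, form a monotone subset of $\mathbb R^2$. They therefore lie in the graph of $\partial g$ for some proper l.s.c. convex $g$, which we normalize by $g(0)=\min g=0$.

Let $\mathbf A=1$, and let $f$ be the indicator function of $\{0\}$. Take the proximal ADMM with unit penalty and unit proximal weights. This is LAG-VI of [1], with $\mathcal S=\operatorname{diag}(1,2,1)$ and $\mathcal G=\mathbf I$. Started at $(0,a^0,p^0)$, it is determined by
$$x^{k+1}=0,\qquad p^{k+1}=p^k-a^{k+1},\qquad p^{k+1}+a^k-a^{k+1}\in\partial g(a^{k+1}).$$
So it generates the sequences above, with $\tilde x^k=0$ and $\tilde a^k=a^{k+1}$.

The point $\mathbf c^\star=(0,0,-1)$ is a saddle point. Every $\mathbf c=(0,a,p)$ in the stated convex hull has $a\ge a^k$. Hence $\Pi(\mathbf c,\mathbf c^\star)=g(a)+a\ge\gamma_k$. ∎

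**Remark 4.** The same example shows why the weights and the dimension enter Theorem 2.

(i) The uniform average has Bregman distance at least $a^1/k$. The weights in (2) therefore cannot give a summable bound.

(ii) Take the product of $n$ such examples, where the $i$-th has $\gamma_k=2^{-i}$ for $k\le2^i$ and $\gamma_k=0$ afterwards. With the saddle point $\mathbf 0$, we have $d=3n$ and $R^2\le6n$. Test (23) at $(\mathbf 0,\mathbf 0,-\rho\mathbf e_i)$, where $\mathbf e_i$ is the $i$-th coordinate vector, and let $\rho\to\infty$. This gives $\beta_k\ge2^{-i}$ for $k\le2^i$, so $\sum_k\beta_k\ge n/2$. Thus $C_d$ must grow at least like $\sqrt d$.

(iii) Take the infinite product in $\ell^2$, with $2^{-i}/i$ in place of $2^{-i}$. The initial point is square-summable. For any choice of weights, the gaps over the unit ball sum to at least $\sum_i1/(2i)=\infty$.

## 5 Concluding remarks

In the finite-dimensional setting of [1], the averaging rule (22) turns the $\mathcal O(1/k)$ ergodic gap into a summable one. By Theorem 3, this is the best general guarantee for any average of the iterates. The argument uses only Lemma 1, so it applies to the Lagrangian, primal-dual and mixed schemes at once.

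The gain concerns the whole sequence of gaps on one problem. At a single prescribed horizon $k$, the worst case still has order $1/k$. The constant $C_d$ given by our proof is very large, whereas Remark 4 forces only growth like $\sqrt d$; its true order remains open.
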